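\documentclass[twoside,english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sp}{\mathbb{S}^{2}}
\newcommand{\QT}{\overline{Q_{T}}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{\textbf{Singular solutions to local first-order mean field games with several populations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For one population, first order mean field games with a logarithmic local cost have smooth solutions with positive density. We show that this fails for several populations, even with quadratic Hamiltonians, smooth positive data, and a strictly monotone cost that differs from the logarithm by a bounded interaction. In every dimension, we construct a strictly convex potential game with three populations whose unique solution develops a vacuum at an interior time. In dimension at least two, we construct monotone games with six populations whose densities become discontinuous while staying bounded away from zero and infinity, and with seven populations whose densities become unbounded. Conversely, in dimension one we prove that classical solutions exist for any number of populations, under an additional bound on the derivative of the interaction at low densities.
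\end{abstract}
\textit{\small MSC: 35Q89, 35B65, 35J47, 35J62, 49N60.}

\noindent\textit{\small Keywords: multi-population mean field games; quasilinear elliptic systems; self-similar solutions; vacuum formation; method of continuity.}

\tableofcontents

\section{Introduction}

In this paper, we study the regularity of first order mean field games (MFG) with a local coupling, when the players belong to $N$ interacting populations. The value functions $u=(u_{1},\dots,u_{N})$ and the densities $m=(m_{1},\dots,m_{N})$ solve
\begin{equation}
\tag{MFG}\label{eq:mfg}
\begin{cases}
-\partial_{t}u_{i}+\frac12|D_{x}u_{i}|^{2}=f_{i}(x,m) & \text{in }Q_{T}=\T^{d}\times(0,T),\\[2pt]
\partial_{t}m_{i}-\dv(m_{i}D_{x}u_{i})=0 & \text{in }Q_{T},\\[2pt]
m_{i}(\cdot,0)=m_{0,i},\quad u_{i}(\cdot,T)=\log m_{i}(\cdot,T)+g_{i} & \text{in }\T^{d},
\end{cases}
\end{equation}
where the $m_{0,i}$ are smooth positive probability densities, the $g_{i}$ are smooth, and
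\[
f_{i}(x,m)=\log m_{i}+h_{i}(x,m).
\]
The interaction $h$ is bounded, and $f$ is strictly monotone in $m$. Thus the system satisfies the Lasry--Lions uniqueness condition, as well as the coercivity condition
\begin{equation}
\lim_{m_{i}\to0^{+}}f_{i}(x,m)=-\infty,\quad\text{uniformly in the other variables}.\label{eq:coer}
\end{equation}

The theory of MFG goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e, and Caines \cite{HMC}. For $N=1$, Lions \cite{Lions} discovered that eliminating the density leaves a quasilinear elliptic equation in space-time. Mu\~noz \cite{M1} used this equation to obtain classical solutions under \eqref{eq:coer}, and Porretta \cite{P} treated the planning problem in Euclidean domains. In \cite{M2}, which is our starting point, Mu\~noz carried the method over to the extended MFG of Lions and Souganidis \cite{LS}. That work suggests a general principle: subject to growth conditions, and whatever the particular form of the game, the uniqueness condition gives ellipticity, coercivity keeps the density positive, and the two together give a smooth solution. Also for one population, there are weak solutions \cite{CG,GU}, upper bounds for the density \cite{LavS}, and a detailed one-dimensional theory without coercivity \cite{MM,CMP,M3}.

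Games with several populations have been studied mainly with diffusion or with non-local interactions \cite{ABC,BHL,C,GKM,SM}. We know of no earlier regularity theorem or counterexample for \eqref{eq:mfg} with $N\geq2$. Here the uniqueness condition still gives ellipticity (Proposition \ref{prop:ell}). We show that the other two parts of the principle are false.

Our main result is stated below. The assumptions (M), (F), (E), (F$'$) and the notions of solution are given in Section \ref{sec:ass}. In short, (M) concerns the data, (F) bounds the interaction, and (E) is the strict monotonicity.

\begin{thm}\label{thm:vac}
Let $d\geq1$ and $N=3$. There exist a smooth convex function $G$ on $(0,\infty)^{3}$, homogeneous of degree one, a function $R\in C_{c}^{\infty}(\T^{d}\times(0,\infty)^{3})$, a time $T>0$, and data satisfying \textup{(M)}, such that
\[
f_{i}(x,m)=\log m_{i}+\partial_{m_{i}}\big(G(m)+R(x,m)\big)
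\]
satisfies \textup{(F)} and \textup{(E)}, and \eqref{eq:mfg} has no classical solution. It has a unique weak solution, which is smooth and has positive densities outside $\Sigma=\{x_{1}=0,\ t=T/2\}$. Near $\Sigma$, for each $i$,
\[
C^{-1}\operatorname{dist}(\cdot,\Sigma)^{2}\leq m_{i}\leq C\operatorname{dist}(\cdot,\Sigma)^{2},
\]
$D_{x}u_{i}$ is bounded but discontinuous, and $\partial_{t}u_{i}$ is unbounded.
\end{thm}

Thus all three populations leave a point at which each of them has running cost $-\infty$, although $f$ is the gradient in $m$ of a strictly convex function. The interaction $DG$ depends only on the proportions of the populations, as do the costs in segregation models \cite{ABC}. The term $R$ serves only to place on the torus an exact self-similar solution of the problem on $\R$ with $R=0$. With $G$ fixed, $R$ may be taken arbitrarily small in any $C^{k}$ norm, at the price of shortening $T$.

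When $d\geq2$, vacuum is not the only obstruction.

\begin{thm}\label{thm:disc}
Let $d\geq2$. In each of the following cases there exist $f$ satisfying \textup{(F)} and \textup{(E)}, $T>0$, and data satisfying \textup{(M)}, for which \eqref{eq:mfg} has a unique weak solution, smooth and with positive densities outside $\Sigma=\{x_{1}=x_{2}=0,\ t=T/2\}$, with the stated properties.
\begin{itemize}
\item[\textup{(i)}] $N=6$ and $h$ has compact support in $\T^{d}\times(0,\infty)^{6}$. One has $C^{-1}\leq m_{i}\leq C$ and $u$ is Lipschitz, but $m$ and $Du$ have no limit at $\Sigma$.
\item[\textup{(ii)}] $N=7$, and near $\Sigma$ each $m_{i}$ is comparable to $\operatorname{dist}(\cdot,\Sigma)^{\gamma}$, for some $\gamma<0$.
\end{itemize}
\end{thm}

The last result shows that the two phenomena are different. Assumption (F) allows $D_{m}h$ to be as singular at low densities as the derivative of the logarithm, whereas (F$'$) requires it to stay bounded.

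\begin{thm}\label{thm:smooth}
Let $d=1$, $N\geq1$, and $T>0$, and assume \textup{(M)}, \textup{(F)}, \textup{(E)}, and \textup{(F$'$)}. Then \eqref{eq:mfg} has a unique classical solution, and it belongs to $C^{\infty}(\QT)$.
\end{thm}

The example in Theorem \ref{thm:disc}(i) satisfies (F$'$). Hence, under (M), (F), (E), and (F$'$), classical solutions exist for all $N$ and all data if and only if $d=1$. By Theorem \ref{thm:vac}, (F$'$) cannot be dropped when $d=1$.

We now describe the proofs. For Theorem \ref{thm:vac}, we look for a solution whose velocities are functions of $x/t$. To be smooth across $t=0$, they must take the same values at $x/t=\pm\infty$. Without interaction this is impossible, because each velocity is strictly decreasing in $x/t$. In a regime of weak coupling, convexity imposes a sign on the density-weighted sum of the derivatives of the velocities, but not on each of them. We arrange for every population to recover its lost velocity at a place where it is a small minority.

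For Theorem \ref{thm:disc}, we build a homogeneous solution first and fit the coupling to it afterwards. This strategy comes from the theory of elliptic systems, where De Giorgi's example \cite{DG} was followed by the singular minimizers of Ne\v{c}as \cite{N}, \v{S}ver\'ak and Yan \cite{SY1,SY2}, and Mooney and Savin \cite{MS}; see \cite{GuT} for a recent polyconvex example in the plane. Those constructions choose a nonlinearity that depends on the whole gradient matrix. In \eqref{eq:mfg} the Hamiltonians and the continuity equations are fixed, and only $f$ is free. Our solution consists of three crossing streams, whose densities record the bearing of a point from the center of each stream.

For Theorem \ref{thm:smooth}, the Bernstein argument of \cite{M1,M2} is not available. We use Jacobian identities, which are weighted versions of the translation estimates of \cite{GM,PS}, and Morrey's Dirichlet growth argument \cite{Mo}. As in other non-uniformly elliptic problems in the plane (see, for instance, \cite{BF}), the loss of ellipticity is offset by the high integrability of $H^{1}$ functions.

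Some questions are left open. The case $N=2$ is settled here only under the hypotheses of Theorem \ref{thm:smooth}. In Theorem \ref{thm:disc}, we do not claim that the numbers six and seven are minimal, or that the couplings are gradients. We do not know whether the singularities persist under perturbations of the data.

\subsection*{Notation}

We write $z=(x,t)$, $D=(D_{x},\partial_{t})$, and $\one=(1,\dots,1)$. Homogeneity always refers to positive dilations, and homogeneous functions on $\R^{3}\setminus\{0\}$ are identified with their restrictions to the unit sphere $\Sp$. For $x\in\T^{n}=\R^{n}/\mathbb{Z}^{n}$, $|x|$ is the distance to $0$. The positive constants $c,C$ may change from line to line.

\section{Assumptions}\label{sec:ass}

Below, $C_{0}\geq1$ is a constant, and the inequalities hold for all $(x,m)\in\T^{d}\times(0,\infty)^{N}$ and all $i,j$.
\begin{itemize}
\item[(M)] (The data) $m_{0,i},g_{i}\in C^{\infty}(\T^{d})$, $m_{0,i}>0$, and $\int_{\T^{d}}m_{0,i}=1$.
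\item[(F)] (The interaction) $h\in C^{\infty}(\T^{d}\times(0,\infty)^{N};\R^{N})$, and
\[
|h|+|D_{x}h|\leq C_{0},\qquad\sqrt{m_{i}m_{j}}\,|\partial_{m_{j}}h_{i}|\leq C_{0}.
\]
\item[(E)] (Strict monotonicity) For every $\zeta\in\R^{N}$,
\[
\sum_{i,j}\partial_{m_{j}}f_{i}\,\zeta_{i}\zeta_{j}\geq\frac{1}{C_{0}}\sum_{i}\frac{\zeta_{i}^{2}}{m_{i}}.
\]
\item[(F$'$)] (Low densities; assumed only where stated)
\[
\sqrt{(1+m_{i})(1+m_{j})}\,|\partial_{m_{j}}h_{i}|\leq C_{0}.
\]
\end{itemize}
By (F) and (E), the matrix $(\sqrt{m_{i}m_{j}}\,\partial_{m_{j}}f_{i})$ is bounded and uniformly positive definite. An example satisfying all the conditions on $f$ is $h_{i}=\rho/(1+\rho)$, with $\rho=\sum_{j}m_{j}$, to which one may add any smooth function of $x$.

A \emph{classical solution} is a solution $(u,m)\in C^{2}(\QT)\times C^{1}(\QT)$ with all $m_{i}>0$. A \emph{weak solution} is a pair
\[
u\in C(\QT)\cap W^{1,4}(Q_{T}),\qquad m\in C([0,T];L^{2}(\T^{d})),
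\]
with $m_{i}>0$ a.e., which satisfies the continuity equations in the sense of distributions and the other conditions of \eqref{eq:mfg} almost everywhere. Classical solutions are weak solutions.

\begin{rem}\label{rem:ext}
A solution on $\T^{n}$ gives a solution on $\T^{d}$, $d>n$, that is constant in the new variables. It is therefore enough to prove Theorem \ref{thm:vac} for $d=1$ and Theorem \ref{thm:disc} for $d=2$. Adding populations with $h_{i}=g_{i}=u_{i}=0$ and $m_{i}=1$ gives counterexamples for every larger $N$.
\end{rem}

\section{Ellipticity, uniqueness, and localization}

\subsection{The elliptic system}

Under (F) and (E), the map $f(x,\cdot):(0,\infty)^{N}\to\R^{N}$ is injective, proper, and a local diffeomorphism. It therefore has a smooth inverse $f^{-1}(x,\cdot)$ on $\R^{N}$. For $p_{i}\in\R^{d}$ and $s_{i}\in\R$, set
\[
\alpha_{i}=-s_{i}+\tfrac12|p_{i}|^{2},\qquad m=f^{-1}(x,\alpha),\qquad\mathcal{A}_{i}(x,p,s)=(m_{i}p_{i},-m_{i}).
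\]

\begin{prop}\label{prop:ell}
Assume \textup{(F)} and \textup{(E)}, and let $\nu$ be the outer normal to $Q_{T}$. For classical solutions, \eqref{eq:mfg} is equivalent to
\begin{equation}
\tag{Q}\label{eq:Q}
\begin{cases}
\dv_{x,t}\mathcal{A}_{i}(x,Du)=0 & \text{in }Q_{T},\\
\mathcal{A}_{i}\cdot\nu=m_{0,i} & \text{at }t=0,\\
\mathcal{A}_{i}\cdot\nu+e^{u_{i}-g_{i}}=0 & \text{at }t=T.
\end{cases}
\end{equation}
Moreover, the derivative of $\mathcal{A}$ with respect to $(p,s)$ is positive definite.
\end{prop}

\begin{proof}
The equivalence follows by solving the Hamilton--Jacobi equations for $m$. A variation $(\dot{p},\dot{s})$ produces $\dot{\alpha}_{i}=p_{i}\cdot\dot{p}_{i}-\dot{s}_{i}$ and $\dot{m}=(D_{m}f)^{-1}\dot{\alpha}$, so
\[
\sum_{i}\dot{\mathcal{A}}_{i}\cdot(\dot{p}_{i},\dot{s}_{i})=\sum_{i}m_{i}|\dot{p}_{i}|^{2}+\dot{m}\cdot D_{m}f\,\dot{m}.
\]
By (E), this is positive unless $(\dot{p},\dot{s})=0$.
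\end{proof}

The next lemma is the usual argument of \cite{LL}.

\begin{lem}\label{lem:uniq}
Under \textup{(M)}, \textup{(F)}, and \textup{(E)}, there is at most one weak solution.
\end{lem}

\begin{proof}
Let $(u,m)$ and $(\hat{u},\hat{m})$ be weak solutions. Since the densities lie in $L^{2}$ and the fluxes in $L^{4/3}$, we may, by approximation, test the continuity equations with $u_{i}-\hat{u}_{i}$. This gives
\begin{multline*}
\iint_{Q_{T}}\Big[(f(x,m)-f(x,\hat{m}))\cdot(m-\hat{m})+\sum_{i}\frac{m_{i}+\hat{m}_{i}}{2}|D_{x}u_{i}-D_{x}\hat{u}_{i}|^{2}\Big]\\
+\sum_{i}\int_{\T^{d}}(m_{i}-\hat{m}_{i})(\log m_{i}-\log\hat{m}_{i})\Big|_{t=T}=0.
\end{multline*}
All the terms are non-negative, so $m=\hat{m}$ and $D_{x}u=D_{x}\hat{u}$. The Hamilton--Jacobi equations and the terminal conditions then give $u=\hat{u}$.
\end{proof}

\subsection{From homogeneous solutions to the periodic problem}

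All our examples are first built in the whole space. The following result transfers them to the torus.

\begin{prop}\label{prop:loc}
Let $N>n\geq1$, and let $f^{0}=f^{0}(m)$ satisfy \textup{(F)} and \textup{(E)}. Let $(u,m)$ be smooth in $\R^{n+1}\setminus\{0\}$, with all $m_{i}>0$, and solve there the differential equations of \eqref{eq:mfg} with coupling $f^{0}$. Assume that $D_{x}u$ is bounded, that $m$ is homogeneous of degree $\gamma>-1/2$, and that
\begin{equation}
\partial_{t}m(x,0)\neq0\ \text{ in }\R^{N}\qquad\text{for all }x\neq0.\label{eq:nondeg}
\end{equation}
Then there exist $R\in C_{c}^{\infty}(\T^{n}\times(0,\infty)^{N})$, arbitrarily small in any given $C^{k}$ norm, $T>0$, and data satisfying \textup{(M)}, such that $f=f^{0}+D_{m}R$ satisfies \textup{(F)} and \textup{(E)}, and \eqref{eq:mfg} with $d=n$ has a weak solution which equals $(u,m)(x,t-T/2)$ near $(0,T/2)$. Outside this point, the solution is smooth and has positive densities.
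\end{prop}

\begin{proof}
The equations give $|Du|\leq C(1+|\log|z||)$. Hence $u$ extends continuously to the origin and belongs to $W_{\mathrm{loc}}^{1,4}$. Since $\gamma>-1/2$, $m$ is continuous in time with values in $L_{\mathrm{loc}}^{2}$. The continuity equations hold across the origin, because the flux through $\{|z|=r\}$ is $O(r^{n+\gamma})$. We work on $\T^{n}\times[-\tau,\tau]$, with $\tau$ small, and translate time at the end.

\textbf{Step 1: the data at $t=0$.} Fix $r\in(0,1/4)$ such that $\int_{|x|<2r}m_{i}(x,0)\,dx<1$ for all $i$. Choose smooth $u^{0},m^{0}$ on $\T^{n}\setminus\{0\}$, equal to $(u,m)(\cdot,0)$ for $|x|\leq2r$, with $m_{i}^{0}>0$ and $\int m_{i}^{0}=1$. After changing $u^{0}$ in $\{|x|>r\}$, we may assume that
\begin{equation}
\big(\dv(m_{i}^{0}D_{x}u_{i}^{0})\big)_{i=1}^{N}\neq0\qquad\text{for all }x\neq0.\label{eq:nondeg2}
\end{equation}
Indeed, choose finitely many smooth $\phi_{l}$, supported in $\{|x|>r\}$, such that for each $i$ and each $|x|\geq2r$ some $\dv(m_{i}^{0}D_{x}\phi_{l})(x)$ is non-zero. Replace $u_{i}^{0}$ by $u_{i}^{0}+\sum_{l}a_{il}\phi_{l}$. The vector in \eqref{eq:nondeg2} is then a submersion in $(x,a)$ near $\{|x|\geq2r\}$. Since $N>n$, Sard's theorem shows that it has no zero there for almost every $a$. For small $a$, it has no zero in $\{0<|x|\leq2r\}$, by \eqref{eq:nondeg}.

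\textbf{Step 2: an approximate solution.} The equations and $(u^{0},m^{0})$ determine a formal power series solution in $t$ on $\T^{n}\setminus\{0\}$. For $|x|<r$, it is the Taylor series of $(u,m)$. Using Borel's lemma and a cutoff in $x$, choose $\hat{u}$, smooth outside the origin, which has this series and equals $u$ for $|x|\leq r/2$.

For $|x|\geq r/8$, let $\hat{m}_{i}$ be obtained by transporting $m_{i}^{0}$ along the bounded field $-D_{x}\hat{u}_{i}$. If $\tau$ is small, $\hat{m}_{i}$ is smooth and positive, and it equals $m_{i}$ for $r/8\leq|x|\leq r/3$. We extend it by $m_{i}$ to $|x|<r/8$. The continuity equations now hold exactly, and $\hat{m}$ also has the prescribed series. Therefore the error
\[
\varrho_{i}=-\partial_{t}\hat{u}_{i}+\tfrac12|D_{x}\hat{u}_{i}|^{2}-f_{i}^{0}(\hat{m})
\]
is smooth, is zero for $|x|\leq r/3$, and vanishes to infinite order at $t=0$.

\textbf{Step 3: absorbing the error.} By \eqref{eq:nondeg2}, for $|x|\geq r/4$ and $y\in\R^{N}$ near $m^{0}(x)$, the equation
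\[
(y-\hat{m}(x,\sigma))\cdot\partial_{t}\hat{m}(x,0)=0
\]
has a unique small solution $\sigma=\sigma(x,y)$. It is smooth, and $\sigma(x,\hat{m}(x,t))=t$ for small $t$. Set
\[
R_{0}(x,y)=\int_{0}^{\sigma}(\varrho\cdot\partial_{t}\hat{m})(x,t)\,dt+\varrho(x,\sigma)\cdot(y-\hat{m}(x,\sigma)).
\]
Differentiating gives $D_{y}R_{0}(x,\hat{m}(x,t))=\varrho(x,t)$. Also, $R_{0}$ is zero for $|x|\leq r/3$ and vanishes to infinite order on $\{y=m^{0}(x)\}$.

Let $\chi\in C_{c}^{\infty}(\R^{N})$ equal $1$ near $0$, and let $R=\chi((y-m^{0}(x))/\delta)R_{0}$, extended by zero. As $\delta\to0$, the support of $R$ stays in a fixed compact set, and $R\to0$ in every $C^{k}$. Thus (F) and (E) hold for small $\delta$, with a larger $C_{0}$. Fix such a $\delta$, and reduce $\tau$ so that the cutoff equals $1$ near $\hat{m}(x,t)$ for $|x|\geq r/4$ and $|t|\leq\tau$. Then $(\hat{u},\hat{m})$ solves the equations with coupling $f$. We take $T=2\tau$, $m_{0}=\hat{m}(\cdot,-\tau)$, and $g_{i}=(\hat{u}_{i}-\log\hat{m}_{i})(\cdot,\tau)$. Conservation of mass gives (M).
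\end{proof}

\section{Vacuum for three populations}

\subsection{The profile equations}

In this section $d=1$ and $N=3$. Let $G$ be smooth and homogeneous of degree one, let $\ep>0$, and set
\[
f_{i}^{\ep}(m)=\frac{\ep^{2}}{3}\log m_{i}+\ep\,\partial_{i}G(m).
\]
A change of time scale will normalize the logarithm at the end. For the velocities $v_{i}=-\partial_{x}u_{i}$, the equations become
\begin{equation}
\partial_{t}m_{i}+\partial_{x}(m_{i}v_{i})=0,\qquad\partial_{t}v_{i}+v_{i}\partial_{x}v_{i}=\partial_{x}[f_{i}^{\ep}(m)].\label{eq:euler}
\end{equation}
For $t\neq0$, of either sign, we seek
\begin{equation}
m_{i}=t^{2}\mu_{i}(\xi),\qquad v_{i}=V_{i}(\xi),\qquad\xi=x/t.\label{eq:ansatz}
\end{equation}
With $W_{i}=\log\mu_{i}$ and $q_{i}=\xi-V_{i}$, the system \eqref{eq:euler} reads
\begin{equation}
q_{i}W_{i}'=2+V_{i}',\qquad-q_{i}V_{i}'=[f_{i}^{\ep}(\mu)]'.\label{eq:ode}
\end{equation}
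Wherever $G$ vanishes near $\mu(\xi)$, this is equivalent to
\begin{equation}
V_{i}'=-\frac{2\ep^{2}}{\ep^{2}+3q_{i}^{2}},\qquad W_{i}'=\frac{6q_{i}}{\ep^{2}+3q_{i}^{2}}.\label{eq:free}
\end{equation}
Solutions of \eqref{eq:free} are global and satisfy $q_{i}'\geq1$. For $q_{i}\neq0$, define
\begin{equation}
B_{i}=V_{i}-\frac{2\ep}{3}\arctan\frac{\ep}{q_{i}},\qquad Y_{i}=W_{i}-\log(q_{i}^{2}+\ep^{2}).\label{eq:BY}
\end{equation}
Along \eqref{eq:free}, one has
\[
\frac{dV_{i}}{dq_{i}}=-\frac{2\ep^{2}}{3(q_{i}^{2}+\ep^{2})},\qquad\frac{dW_{i}}{dq_{i}}=\frac{2q_{i}}{q_{i}^{2}+\ep^{2}}.
\]
Hence \emph{$Y_{i}$ is constant, and $B_{i}$ is constant except that it drops by $2\pi\ep/3$ when $q_{i}$ crosses zero.} The interaction must make up for this drop, without any net change in $Y_{i}$.

\subsection{Choice of the interaction}

Let $b=(-1,0,1)$ and $\mu_{i}^{0}(\xi)=(\xi-b_{i})^{2}$. The profiles $(b,\mu^{0})$ describe free transport. Set $\rho(m)=m_{1}+m_{2}+m_{3}$, so that $\rho(\mu^{0})=3\xi^{2}+2$.

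Let $\ell_{1},\ell_{2},\ell_{3}$ be the quadratic polynomials with $\ell_{i}(b_{j})=\delta_{ij}$. For $y\in\R$ and $r>0$, consider the linear form
\[
L_{y,r}(m)=r^{2}\Big(\frac{m_{1}+m_{3}}{2}-m_{2}\Big)-\sum_{i}\ell_{i}(y)m_{i}.
\]
By Lagrange interpolation,
\begin{equation}
L_{y,r}(\mu^{0}(\xi))=r^{2}-(\xi-y)^{2}.\label{eq:L}
\end{equation}
Fix a smooth convex function $\psi$ on $\R$ which is zero on $(-\infty,0]$ and positive on $(0,\infty)$. With $\sigma(\xi)=(L_{y,r}/\rho)(\mu^{0}(\xi))$, define
\[
G_{y,r}=c_{y,r}\,\rho\,\psi(L_{y,r}/\rho),\qquad c_{y,r}^{-1}=\int_{\R}\psi'(\sigma(\xi))\,d\xi.
\]
On $\{\rho>0\}$, this function is smooth, homogeneous of degree one, and convex, since $(a,\rho)\mapsto\rho\psi(a/\rho)$ is convex. By \eqref{eq:L}, $DG_{y,r}(\mu^{0})$ is supported in $[y-r,y+r]$.

When $DG(\mu^{0})$ has compact support avoiding the points $b_{i}$, define $P_{2}(G),P_{3}(G)\in\R^{3}$ by
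\[
P_{l}(G)_{i}=-\int_{\R}\frac{\partial_{i}G(\mu^{0}(\xi))}{(\xi-b_{i})^{l}}\,d\xi,\qquad l=2,3.
\]

\begin{lem}\label{lem:bumps}
There are six functions $G_{k}=G_{y_{k},r}$, whose intervals $[y_{k}-r,y_{k}+r]$ are disjoint and avoid the $b_{i}$, such that the vectors $(P_{2}(G_{k}),P_{3}(G_{k}))$ form a basis of $\R^{6}$, and
\[
\sum_{k=1}^{6}\lambda_{k}^{*}\,(P_{2}(G_{k}),P_{3}(G_{k}))=\Big(\frac{2\pi}{3}\one,0\Big)\qquad\text{with all }\lambda_{k}^{*}>0.
\]
\end{lem}

\begin{proof}
We have
\[
\partial_{i}G_{y,r}(\mu^{0})=c_{y,r}\big[\psi'(\sigma)\,\partial_{i}L_{y,r}+\psi(\sigma)-\sigma\psi'(\sigma)\big],\qquad0\leq\sigma\psi'(\sigma)-\psi(\sigma)\leq r^{2}\psi'(\sigma).
\]
As $r\to0$, this function converges, as a measure, to $-\ell_{i}(y)$ times the Dirac mass at $y$. Hence $P_{l}(G_{y,r})_{i}\to\ell_{i}(y)(y-b_{i})^{-l}$ if $y\notin\{b_{1},b_{2},b_{3}\}$. Take the six points $y=b_{j}\pm\delta$. Letting $r\to0$ and then $\delta\to0$,
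\[
\big(\delta^{2}P_{2}(G_{y,r}),\,\delta^{3}P_{3}(G_{y,r})\big)\longrightarrow(e_{j},\pm e_{j}),
\]
where $e_{j}$ is the standard basis of $\R^{3}$. These limits form a basis of $\R^{6}$ in which all coordinates of $(\frac{2\pi}{3}\one,0)$ equal $\pi/3$. Linear independence and positivity of the coordinates are open conditions. Removing the factors $\delta^{2}$ and $\delta^{3}$ preserves both, because the second component of the target is zero.
\end{proof}

\subsection{The self-similar solution}

\begin{prop}\label{prop:profile}
For all small $\ep>0$, there is $\lambda\in(0,\infty)^{6}$ such that, with $G=\sum_{k}\lambda_{k}G_{k}$, the system \eqref{eq:ode} has a smooth solution $(V,W)$ on $\R$ which, for all large $|\xi|$, solves \eqref{eq:free} and satisfies $(B,Y)=(b,0)$.
\end{prop}

\begin{proof}
Choose disjoint compact intervals $J_{k}$ which avoid the $b_{i}$ and contain $[y_{k}-r,y_{k}+r]$ in their interiors. We call the components of $\R\setminus\bigcup_{k}J_{k}$ gaps. Starting with $(B,Y)=(b,0)$ near $-\infty$, we solve \eqref{eq:free} in the gaps and \eqref{eq:ode} on the $J_{k}$.

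Let $\mathsf{Q}=\operatorname{diag}(q_{i})$ and $K=(\mu_{j}\partial_{j}f_{i}^{\ep}(\mu))_{ij}$. Then \eqref{eq:ode} is equivalent to
\[
(K+\mathsf{Q}^{2})W'=2q,\qquad V'=\mathsf{Q}W'-2\cdot\one.
\]
On $J_{k}$, for $(V,\mu)$ near $(b,\mu^{0})$, the $q_{i}$ stay away from zero and $K=O(\ep)$. So this is a regular system of ordinary differential equations, and \eqref{eq:BY} is a regular change of variables. Both depend smoothly on $(\ep,\lambda)$ near $(0,\lambda^{*})$, for $\ep$ of either sign. The map that carries $(B,Y)$ across $J_{k}$ is therefore smooth in $(B,Y,\ep,\lambda)$ near $(b,0,0,\lambda^{*})$, and it is the identity when $\ep=0$.

To each gap we associate the map that subtracts $2\pi\ep/3$ from $B_{i}$ if the gap contains $b_{i}$, and changes nothing else. Compose all these maps from left to right, and write the image of $(b,0)$ as $(b,0)+\Theta(\ep,\lambda)$. Then $\Theta$ is smooth, $\Theta(0,\lambda)=0$, and all intermediate values are $(b,0)+O(\ep)$.

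For small $\ep>0$, this composition describes a true solution of \eqref{eq:ode}. Indeed, $|V_{i}-B_{i}|\leq\pi\ep/3$, so $V=b+O(\ep)$. Since $q_{i}$ increases in each gap, it crosses zero exactly in the gap containing $b_{i}$. Furthermore,
\[
\mu_{i}=e^{Y_{i}}(q_{i}^{2}+\ep^{2})=\mu_{i}^{0}+O(\ep(1+\xi^{2})),
\]
whereas $L_{y_{k},r}(\mu^{0})\leq-c(1+\xi^{2})$ on the closed gaps, by \eqref{eq:L}. Thus $G$ vanishes near $\mu(\xi)$ on the closed gaps. It follows that \eqref{eq:free} is the correct equation there, and that the pieces join smoothly.

We now compute $\Theta$ to first order. Let $\varphi_{i}=\partial_{i}G(\mu^{0})$. On $J_{k}$ we have $(V,\mu)=(b,\mu^{0})+O(\ep)$ in $C^{1}$, so \eqref{eq:ode} yields
\[
V_{i}'=-\frac{\ep\varphi_{i}'}{\xi-b_{i}}+O(\ep^{2}),\qquad(W_{i}-\log q_{i}^{2})'=\frac{3V_{i}'}{q_{i}}=-\frac{3\ep\varphi_{i}'}{(\xi-b_{i})^{2}}+O(\ep^{2}).
\]
There, $B_{i}=V_{i}+O(\ep^{2})$ and $Y_{i}=W_{i}-\log q_{i}^{2}+O(\ep^{2})$. We integrate by parts on each $J_{k}$, at whose endpoints $\varphi_{i}$ vanishes, and add the contributions of the gaps. This gives
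\[
\partial_{\ep}\Theta(0,\lambda)=\Big(\sum_{k}\lambda_{k}P_{2}(G_{k})-\frac{2\pi}{3}\one,\ \ 6\sum_{k}\lambda_{k}P_{3}(G_{k})\Big).
\]
By Lemma \ref{lem:bumps}, this affine function of $\lambda$ is invertible and vanishes at $\lambda^{*}$. The implicit function theorem, applied to the smooth map $\Theta/\ep$, gives $\lambda(\ep)\to\lambda^{*}$ with $\Theta(\ep,\lambda(\ep))=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vac}]
Fix $\ep$, $G$, and $(V,W)$ as in Proposition \ref{prop:profile}, and define $(m,v)$ by \eqref{eq:ansatz}. Near a point $(x,0)$ with $x\neq0$, and for both signs of $t$, the identity $(B,Y)=(b,0)$ says that
\begin{equation}
v_{i}=b_{i}+\frac{2\ep}{3}\arctan\frac{\ep t}{x-tv_{i}},\qquad m_{i}=(x-tv_{i})^{2}+\ep^{2}t^{2}.\label{eq:across}
\end{equation}
Since $v$ is bounded, $v_{i}\to b_{i}$ as $t\to0$, and the implicit function theorem shows that $(m,v)$ extends smoothly across $t=0$. Thus $(m,v)$ is a smooth solution of \eqref{eq:euler} in $\R^{2}\setminus\{0\}$. Each $m_{i}$ is positive and homogeneous of degree two. Each $v_{i}$ is homogeneous of degree zero and, by \eqref{eq:free}, is not constant. By \eqref{eq:across}, $\partial_{t}m(x,0)=-2xb\neq0$ for $x\neq0$.

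By \eqref{eq:euler}, the form $-v_{i}\,dx+(\frac12v_{i}^{2}-f_{i}^{\ep}(m))\,dt$ is closed. Its integral over $\{|z|=r\}$ is independent of $r$ and is $O(r|\log r|)$ as $r\to0$, so it is zero. The form therefore has a primitive $u_{i}$, which solves the Hamilton--Jacobi equation with coupling $f^{\ep}$.

With $c=\ep/\sqrt{3}$, the pair $(c^{-1}u(x,t/c),\,m(x,t/c))$ solves the equations with coupling
\[
f_{i}^{0}=c^{-2}f_{i}^{\ep}=\log m_{i}+\partial_{i}(3G/\ep).
\]
We rename $3G/\ep$ as $G$. Convexity of $G$ gives (E). Since $G$ is smooth on $\{\rho>0\}$ and homogeneous of degree one, $|DG|+|m||D^{2}G|\leq C$ in $(0,\infty)^{3}$, which gives (F). Finally, $\partial_{t}u_{i}=-2\log|z|+O(1)$ for the rescaled solution. The theorem now follows from Proposition \ref{prop:loc}, Remark \ref{rem:ext}, and Lemma \ref{lem:uniq}.
\end{proof}

\section{Discontinuous and unbounded densities}

In this section $d=2$. We construct solutions of the continuity equations for which $\alpha_{i}=-\partial_{t}u_{i}+\frac12|D_{x}u_{i}|^{2}$ is a strictly monotone function of $m$.

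Fix three non-collinear points $b_{1},b_{2},b_{3}\in\R^{2}$, and let $T_{j}(x,t)=(x-b_{j}t,t)$. The Galilean transformation
\begin{equation}
(u,m)\longmapsto\big(u\circ T_{j}-b_{j}\cdot x+\tfrac12|b_{j}|^{2}t,\ m\circ T_{j}\big)\label{eq:boost}
\end{equation}
preserves the continuity equation and changes $\alpha$ into $\alpha\circ T_{j}$.

\subsection{The linearized problem}

At $(u,m)=(0,1)$, the linearized relations are $\partial_{t}m=\Delta_{x}u$ and $\alpha=-\partial_{t}u$.

\begin{lem}\label{lem:lin}
There are smooth maps $\bar{u},\bar{m}:\R^{3}\setminus\{0\}\to\R^{2}$, homogeneous of degrees one and zero, with $\partial_{t}\bar{m}=\Delta_{x}\bar{u}$, such that the following holds. With $\bar{\alpha}=-\partial_{t}\bar{u}$, the $\R^{6}$-valued maps $\mathbf{m}=(\bar{m}\circ T_{j})_{j=1}^{3}$ and $\mathbf{a}=(\bar{\alpha}\circ T_{j})_{j=1}^{3}$ satisfy
\begin{equation}
(\mathbf{m}(z)-\mathbf{m}(\hat{z}))\cdot(\mathbf{a}(z)-\mathbf{a}(\hat{z}))\geq c|z-\hat{z}|^{2}\qquad\text{for }z,\hat{z}\in\Sp,\label{eq:mono}
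\end{equation}
and $\partial_{t}\mathbf{m}(x,0)\neq0$ for $x\neq0$.
\end{lem}

\begin{proof}
\textbf{Step 1: three bearings determine a point.} Let $e(z)=x/|x|$, $e^{j}=e\circ T_{j}$, and $K_{j}=\{|t|>S|x-b_{j}t|\}$. We claim that, for $S$ large,
\begin{equation}
\sum_{j:\ z,\hat{z}\notin K_{j}}|e^{j}(z)-e^{j}(\hat{z})|^{2}\geq c|z-\hat{z}|^{2}\qquad\text{on }\Sp\times\Sp.\label{eq:bear}
\end{equation}
Write $z=\sum_{k}y_{k}(b_{k},1)$. Then $x-b_{j}t=\sum_{k\neq j}y_{k}(b_{k}-b_{j})$. Up to a fixed diffeomorphism of the circle, we may therefore identify $e^{j}$ with the direction of $(y_{k})_{k\neq j}$. As $S\to\infty$, the cone $K_{j}$ shrinks to the $y_{j}$ axis.

Assume, without loss of generality, that $y_{1}$ is the coordinate of $z$ of largest modulus. Then $z\notin K_{2}\cup K_{3}$, and the $y_{1}$ components of $e^{2}(z)$ and $e^{3}(z)$ have modulus at least $1/\sqrt{2}$. If $\hat{z}\in K_{2}$, then $\hat{z}\notin K_{3}$ and the $y_{1}$ component of $e^{3}(\hat{z})$ has modulus at most $1/2$. So the term $j=3$ is bounded below. The case $\hat{z}\in K_{3}$ is symmetric.

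Otherwise, the terms $j=2,3$ are both present. Either one of them is bounded below, or the $y_{1}$ components of $e^{2}(\hat{z})$ and $e^{3}(\hat{z})$ have the sign of $y_{1}$ and modulus at least $1/2$. In the latter region, a point of $\Sp$ is a Lipschitz function of $(e^{2},e^{3})$, through the ratios $y_{3}/y_{1}$ and $y_{2}/y_{1}$. This proves \eqref{eq:bear}. We fix such an $S\geq1$.

\textbf{Step 2: one stream.} Given an even $\Psi\in C_{c}^{\infty}(\R)$, set
\[
A=\frac{\Psi'}{3s},\qquad M=\Psi-s^{2}A,\qquad U'=-A,
\]
and, with $s=t/|x|$,
\[
\bar{u}=U(s)x,\qquad\bar{m}=M(s)e,\qquad\bar{\alpha}=A(s)e.
\]
These maps are smooth outside the origin, since $U$ is constant and $M=A=0$ near each half of the $t$ axis. One has $\bar{\alpha}=-\partial_{t}\bar{u}$ and
\[
|x|\Delta_{x}\bar{u}=(s^{2}U''-sU')e=(sA-s^{2}A')e=M'e=|x|\partial_{t}\bar{m}.
\]

Fix an even $A_{0}\in C_{c}^{\infty}((-2S,2S);[0,1])$ equal to $1$ on $[-S,S]$, and a smooth non-increasing $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For small $\ep>0$, take
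\[
\Psi(s)=\Big(1+3\ep\int_{0}^{s}\sigma A_{0}(\sigma)\,d\sigma\Big)\chi(\ep^{2}\log|s|).
\]
For $|s|\leq3S$, we then have $A=\ep A_{0}$ and $M=1+\ep M_{0}$, where $M_{0}$ is a fixed smooth even function with $M_{0}(0)=0$. For $|s|\geq2S$,
\[
A=\frac{c_{\ep}\ep^{2}}{3s^{2}}\chi',\qquad M=c_{\ep}\Big(\chi-\frac{\ep^{2}}{3}\chi'\Big),
\]
where $c_{\ep}=1+O(\ep)$ is a constant and $\chi,\chi'$ are evaluated at $\ep^{2}\log|s|$. Write $A=\ep A_{0}+A_{1}$. On $\Sp$, even functions of $s$ are functions of $r=|x|=(1+s^{2})^{-1/2}$, and the formulas above give
\begin{equation}
0\leq M\leq1+C\ep,\qquad\Big|\frac{dM}{dr}\Big|\leq\frac{C}{r},\qquad|A_{1}|\leq C\ep^{2}r^{2},\qquad\Big|\frac{dA_{1}}{dr}\Big|\leq C\ep^{2}r.\label{eq:MA}
\end{equation}
In Steps 2 and 3, $C$ is independent of $\ep$.

\textbf{Step 3: monotonicity.} Let $z,\hat{z}\in\Sp$, and denote values at $\hat{z}$ by a hat. We may assume that $r\geq\hat{r}>0$, so that $|s|\leq|\hat{s}|$; the poles follow by continuity. We have
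\[
(\bar{m}(z)-\bar{m}(\hat{z}))\cdot(\bar{\alpha}(z)-\bar{\alpha}(\hat{z}))=(M-\hat{M})(A-\hat{A})+\tfrac12(M\hat{A}+\hat{M}A)|e-\hat{e}|^{2}.
\]
By \eqref{eq:MA}, $|M-\hat{M}|\leq C(r-\hat{r})/r$ and $|A_{1}-\hat{A}_{1}|\leq C\ep^{2}r(r-\hat{r})$. Also, $r|e-\hat{e}|\leq2|x-\hat{x}|$. Hence $A_{1}$ contributes at most $C\ep^{2}|z-\hat{z}|^{2}$ in modulus to the right hand side.

Next,
\[
\ep(M-\hat{M})(A_{0}-\hat{A}_{0})\geq-C\ep^{2}|z-\hat{z}|^{2}.
\]
For $|\hat{s}|\leq3S$ this follows from $M=1+\ep M_{0}$, and for $|s|\geq2S$ the left side is zero. In the remaining case, $A_{0}-\hat{A}_{0}\in[0,1]$, $M-\hat{M}\geq-C\ep$, and $|z-\hat{z}|\geq c$.

Finally, $M\hat{A}_{0}+\hat{M}A_{0}$ is non-negative, and it is at least $1$ if $|s|,|\hat{s}|\leq S$. Altogether,
\[
(\bar{m}(z)-\bar{m}(\hat{z}))\cdot(\bar{\alpha}(z)-\bar{\alpha}(\hat{z}))\geq\frac{\ep}{2}|e-\hat{e}|^{2}\,1_{\{|s|,|\hat{s}|\leq S\}}-C\ep^{2}|z-\hat{z}|^{2}.
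\]
Apply this at $T_{j}z/|T_{j}z|$ and $T_{j}\hat{z}/|T_{j}\hat{z}|$, and sum over $j$. By \eqref{eq:bear}, the left side of \eqref{eq:mono} is at least $(c\ep-C\ep^{2})|z-\hat{z}|^{2}$. So \eqref{eq:mono} holds for small $\ep$.

Since $M(0)=1$ and $M'(0)=0$, we have $\partial_{t}(\bar{m}\circ T_{j})(x,0)=-(b_{j}-(b_{j}\cdot e)e)/|x|$. These three vectors do not all vanish, because the $b_{j}$ are not collinear.
\end{proof}

\begin{lem}\label{lem:ext}
The map $\mathbf{m}$ embeds $\Sp$ in $\R^{6}$, and there is $\Xi\in C_{c}^{\infty}(\R^{6};\R^{6})$ such that
\[
\Xi\circ\mathbf{m}=\mathbf{a}-\mathbf{m},\qquad\zeta\cdot(I+D\Xi)\zeta\geq c|\zeta|^{2}\quad\text{for all }\zeta\in\R^{6}.
\]
\end{lem}

\begin{proof}
Since $\mathbf{a}$ is Lipschitz, \eqref{eq:mono} gives $|\mathbf{m}(z)-\mathbf{m}(\hat{z})|\geq c|z-\hat{z}|$. So $\mathbf{m}$ is an embedding, and $\Phi=\mathbf{a}\circ\mathbf{m}^{-1}$ is Lipschitz and strongly monotone on $\mathcal{M}=\mathbf{m}(\Sp)$. For small $\theta>0$, the map $\mathrm{Id}-\theta\Phi$ has Lipschitz constant less than $1$ on $\mathcal{M}$.

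Compose this map with the nearest point projection $\pi$ onto $\mathcal{M}$. On a thin tubular neighborhood, the Lipschitz constant of $\pi$ is close to $1$, so the composition is a smooth strict contraction. Extend it to $\R^{6}$ by Kirszbraun's theorem, and glue it to a sufficiently fine mollification of the extension, using a cutoff supported in the tube and equal to $1$ near $\mathcal{M}$. We obtain a smooth strict contraction $\Gamma$ of $\R^{6}$ which equals $\mathrm{Id}-\theta\Phi$ on $\mathcal{M}$.

Thus $(\mathrm{Id}-\Gamma)/\theta$ is a smooth, Lipschitz, strongly monotone extension of $\Phi$, which we still call $\Phi$. With $\chi$ as above, set $\Xi(y)=\chi(\eta\log|y|)(\Phi(y)-y)$. Then $I+D\Xi=\chi D\Phi+(1-\chi)I+O(\eta)$, and any small $\eta>0$ will do.
\end{proof}

\subsection{The non-linear correction}

\begin{lem}\label{lem:nonlin}
Let $\bar{u},\bar{m}$ be smooth scalar functions on $\R^{3}\setminus\{0\}$, homogeneous of degrees one and zero, with $\partial_{t}\bar{m}=\Delta_{x}\bar{u}$. Let $\gamma=0$ or $\gamma=-\kappa^{2}$. For small $\kappa>0$, there is a smooth solution of $\partial_{t}m=\dv(mD_{x}u)$ in $\R^{3}\setminus\{0\}$ such that $m>0$ is homogeneous of degree $\gamma$, and $D_{x}u$ and $\alpha-\log m$ are homogeneous of degree zero, where $\alpha=-\partial_{t}u+\frac12|D_{x}u|^{2}$. As $\kappa\to0$,
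\[
\frac{m-1}{\kappa}\to\bar{m},\qquad\frac{\alpha-\log m}{\kappa}\to-\partial_{t}\bar{u}-\bar{m}\qquad\text{in }C_{\mathrm{loc}}^{1}(\R^{3}\setminus\{0\}).
\]
\end{lem}

\begin{proof}
Let $\phi\in C^{2,1/2}(\Sp)$ be orthogonal to the linear functions, and extend it with homogeneity one. For $\beta\in\R^{3}$, set
\[
u=\kappa(\bar{u}+\phi)-\gamma t\log|z|,\qquad m=|z|^{\gamma}\Big(1+\kappa\Big(\bar{m}-\partial_{t}\phi+\frac{t\,\beta\cdot z}{|z|^{2}}\Big)\Big).
\]
The stated homogeneities hold, because $\alpha$ and $\log m$ both contain the term $\gamma\log|z|$. The function
\[
\mathcal{F}(\kappa,\phi,\beta)=\kappa^{-1}|z|^{-\gamma}\big(\partial_{t}m-\dv(mD_{x}u)\big)
\]
is homogeneous of degree $-1$. As a map into $C^{0,1/2}(\Sp)$, $\mathcal{F}$ is polynomial in $(\kappa,\phi,\beta)$, and
\[
\mathcal{F}(0,\phi,\beta)=-(\Delta_{\Sp}+2)\phi+(\beta_{1}x_{1}+\beta_{2}x_{2})(1-2t^{2})+2\beta_{3}t(1-t^{2}).
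\]
The operator $\Delta_{\Sp}+2$ is an isomorphism between the subspaces orthogonal to $x_{1},x_{2},t$. The averages over $\Sp$ of the remaining terms against $x_{1},x_{2},t$ are $\beta_{1}/5$, $\beta_{2}/5$, and $4\beta_{3}/15$. Hence $\mathcal{F}(0,\cdot,\cdot)$ is a linear isomorphism, and the implicit function theorem gives zeros of $\mathcal{F}$ with $(\phi,\beta)=O(\kappa)$.

For small $\kappa$, $\mathcal{F}=0$ is a quasilinear elliptic equation for $\phi$ with smooth coefficients, so $\phi$ is smooth by Schauder theory \cite{GT}. The limits follow from the formulas for $u$ and $m$, since $\gamma=O(\kappa^{2})$.
\end{proof}

\subsection{Construction of the coupling}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
Apply Lemma \ref{lem:nonlin} to the two components of the solution in Lemma \ref{lem:lin}, and then apply \eqref{eq:boost} for $j=1,2,3$. This gives six solutions $(u_{i},m_{i})$ of the continuity equation.

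In case (i), take $\gamma=0$ and set $y(m)=(m-\one)/\kappa$. In case (ii), take $\gamma=-\kappa^{2}$, and let $\Lambda$ be a large constant, to be fixed before $\kappa$. We obtain a seventh population by applying Lemma \ref{lem:nonlin} to $\bar{u}=\bar{m}=0$, multiplying the density by $\Lambda$, and subtracting $t\log\Lambda$ from the value function. This leaves $\alpha_{7}-\log m_{7}$ unchanged. In this case we set
\[
y(m)=\frac{1}{\kappa}\Big(\frac{\Lambda m_{i}}{m_{7}}-1\Big)_{i=1}^{6}.
\]

In both cases, $y^{\kappa}=y\circ m$ and $H^{\kappa}=\kappa^{-1}(\alpha_{i}-\log m_{i})_{i=1}^{N}$ are smooth and homogeneous of degree zero. As $\kappa\to0$,
\[
y^{\kappa}\to\mathbf{m},\qquad H^{\kappa}\to\Xi\circ\mathbf{m}\qquad\text{in }C^{1}(\Sp),
\]
where, in case (ii), $\Xi$ is given a seventh component equal to zero. For small $\kappa$, $\pi\circ y^{\kappa}$ is a diffeomorphism from $\Sp$ onto $\mathcal{M}$. Let $\chi_{0}$ be a fixed cutoff, supported in the tubular neighborhood and equal to $1$ near $\mathcal{M}$, and set
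\[
\Xi^{\kappa}=\Xi+\chi_{0}\,(H^{\kappa}-\Xi\circ y^{\kappa})\circ(\pi\circ y^{\kappa})^{-1}\circ\pi.
\]
These maps are smooth and supported in a fixed compact set, $\Xi^{\kappa}\circ y^{\kappa}=H^{\kappa}$, and $\Xi^{\kappa}\to\Xi$ in $C^{1}$. Define
\[
f_{i}^{0}(m)=\log m_{i}+\kappa\,\Xi_{i}^{\kappa}(y(m)).
\]
Then $\alpha=f^{0}(m)$ along the solution, so the Hamilton--Jacobi equations hold.

In case (i), the interaction has compact support, which gives (F). On that support $m=\one+O(\kappa)$, so $D_{m}f^{0}=I+D\Xi+o(1)$. Thus (E) follows from Lemma \ref{lem:ext}.

In case (ii), the interaction is homogeneous of degree zero and is supported where all the $m_{i}$ are comparable, which gives (F). By homogeneity, it is enough to check (E) on that support with $m_{7}=\Lambda$. There $m_{i}=1+O(\kappa)$ for $i\leq6$. On a vector $(\zeta,\Lambda\sigma)\in\R^{6}\times\R$, the quadratic form of $D_{m}f^{0}$ equals, up to an error $o(1)(|\zeta|^{2}+\sigma^{2})$ as $\kappa\to0$,
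\[
|\zeta|^{2}+\Lambda\sigma^{2}+\zeta\cdot D\Xi\,(\zeta-\sigma\one)\geq c|\zeta|^{2}-C|\zeta||\sigma|+\Lambda\sigma^{2}.
\]
Here $c$ and $C$ do not depend on $\Lambda$. Choosing $\Lambda$ large and then $\kappa$ small gives (E).

For small $\kappa$, \eqref{eq:nondeg} follows from the last assertion of Lemma \ref{lem:lin}, the $C^{1}$ convergence, and homogeneity. Proposition \ref{prop:loc}, Remark \ref{rem:ext}, and Lemma \ref{lem:uniq} now apply. In case (i), $m$ is positive, non-constant, and homogeneous of degree zero. So $\alpha=f^{0}(m)$ and $Du$ are also bounded and have no limit at the origin. In case (ii), each $m_{i}$ is positive and homogeneous of degree $-\kappa^{2}$.
\end{proof}

\section{A priori estimates and classical solutions in dimension one}

We now assume the hypotheses of Theorem \ref{thm:smooth}. In the next two lemmas, $(u,m)$ is a smooth classical solution, and constants depend only on $N$, $T$, $C_{0}$, and the $C^{1}$ norms of $\log m_{0,i}$ and $g_{i}$.

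Set $v_{i}=-\partial_{x}u_{i}$ and $w_{i}=\log m_{i}$. We regard $f_{i}$ and $h_{i}$ as functions of $(x,t)$, and subscripts $x,t$ denote total derivatives. We often omit the index $i$, and $\sum$ denotes summation over it. The equations are
\begin{equation}
w_{t}+vw_{x}+v_{x}=0,\qquad v_{t}+vv_{x}=f_{x},\qquad v=-w_{x}-g'\ \text{ at }t=T.\label{eq:vw}
\end{equation}

\subsection{Energy estimates}

Let $K=(m_{j}\partial_{m_{j}}f_{i})_{ij}$, so that, as vectors, $f_{t}=Kw_{t}$ and $f_{x}=Kw_{x}+O(1)$. By (E) and (F$'$),
\[
\sum m_{i}\zeta_{i}(K\zeta)_{i}\geq c\sum m_{i}\zeta_{i}^{2},\qquad\sum(1+m_{i})|(K\zeta)_{i}-\zeta_{i}|^{2}\leq C\sum m_{i}\zeta_{i}^{2}.
\]
The second inequality implies $\zeta\cdot K\zeta\geq\frac12|\zeta|^{2}-C\sum m_{i}\zeta_{i}^{2}$. We may therefore fix a small $\theta\in(0,1)$ such that the weights $\omega_{i}=\theta+m_{i}$ satisfy
\begin{equation}
\sum\omega_{i}\zeta_{i}(K\zeta)_{i}\geq c\sum\omega_{i}\zeta_{i}^{2},\qquad\sum\omega_{i}(K\zeta)_{i}^{2}\leq C\sum\omega_{i}\zeta_{i}^{2}.\label{eq:K}
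\end{equation}
This is the only use of (F$'$). It provides weights that do not degenerate at a vacuum.

Write $\{a,b\}=a_{t}b_{x}-a_{x}b_{t}$, so that $\iint_{Q_{T}}\{a,b\}=\big[\int_{\T}ab_{x}\big]_{0}^{T}$. By \eqref{eq:vw}, $\{v,w\}=v_{x}^{2}+w_{x}f_{x}$. Hence \eqref{eq:K} gives
\begin{equation}
J:=\sum\{v,\theta w+m\}\geq c\,\mathcal{D}-C\sum\omega,\qquad\text{where }\ \mathcal{D}=\sum\omega(1+v_{x}^{2}+w_{x}^{2}).\label{eq:J}
\end{equation}

\begin{lem}\label{lem:H1}
One has $\iint_{Q_{T}}\mathcal{D}+\|(v,w)\|_{H^{1}(Q_{T})}\leq C$.
\end{lem}

\begin{proof}
Integrating $\frac{d}{dt}\int_{\T}u(m-m_{0})$ gives, for each population,
\[
\iint_{Q_{T}}\Big[\frac{m+m_{0}}{2}v^{2}+(m-m_{0})(w+h)\Big]+\int_{\T}(m-m_{0})(w+g)\Big|_{t=T}=0.
\]
Since $h$ and $g$ are bounded, $\|v\|_{L^{2}}+\|w\|_{L^{1}}\leq C$.

Next, integrate \eqref{eq:J}. We have $\int_{\T}\omega=1+\theta$ at all times, and $\omega vw_{x}\leq-\frac12\omega w_{x}^{2}+C\omega$ at $t=T$. Therefore
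\begin{equation}
\iint_{Q_{T}}\mathcal{D}+\sum\int_{\T}\omega w_{x}^{2}\Big|_{t=T}\leq C\Big(1+\int_{\T}|v(\cdot,0)|\Big).\label{eq:E1}
\end{equation}

For the time derivatives, let $\mathcal{E}=w+h-\frac12v^{2}$, so that $\mathcal{E}_{x}=v_{t}$. The continuity equation gives
\[
m(v_{t}^{2}+w_{t}f_{t})=\{mv,\mathcal{E}\}.
\]
Dividing by $m$ and expanding,
\[
v_{t}^{2}+w_{t}f_{t}=\{v,\mathcal{E}\}+v\{w,\mathcal{E}\}=\{v+\tfrac13v^{3}-vh,\,w\}+\{v,h\}+h\{v,w\}.
\]
We add $\theta$ times the second identity to the first, and integrate:
\[
\sum\iint_{Q_{T}}\omega(v_{t}^{2}+w_{t}f_{t})=\sum\Big[\int_{\T}\Big(\frac{\omega}{3}v^{3}w_{x}+\omega vf_{x}-\theta vhw_{x}\Big)\Big]_{0}^{T}+\theta\sum\iint_{Q_{T}}h\{v,w\}.
\]
The last integrand is bounded by $C\mathcal{D}$. At $t=T$, $v^{3}w_{x}=-v^{4}-g'v^{3}\leq C$, and the other terms are bounded by $C\sum\omega(1+w_{x}^{2})$. At $t=0$, the integrand is bounded by $C(1+|v|^{3})$. By \eqref{eq:K} and \eqref{eq:E1},
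\begin{equation}
\|v_{t}\|_{L^{2}}^{2}+\|w_{t}\|_{L^{2}}^{2}\leq C\Big(1+\int_{\T}|v(\cdot,0)|^{3}\Big).\label{eq:E2}
\end{equation}

Let $X=1+\|v_{t}\|_{L^{2}}$. Since $\|v\|_{L^{2}}\leq C$, we have $\sup_{t}\int_{\T}|v|^{2}\leq CX$, and \eqref{eq:E1} gives $\|v_{x}\|_{L^{2}}\leq CX^{1/4}$. Each $v_{i}(\cdot,t)$ has mean zero, so
\[
\|v\|_{L^{4}}^{4}\leq\sup_{t}\int_{\T}|v|^{2}\cdot\int_{0}^{T}\|v(\cdot,t)\|_{L^{\infty}}^{2}\,dt\leq CX\|v\|_{L^{2}}\|v_{x}\|_{L^{2}}\leq CX^{5/4}.
\]
Consequently,
\[
\int_{\T}|v(\cdot,0)|^{3}\leq C\iint_{Q_{T}}|v|^{2}(|v|+|v_{t}|)\leq CX^{13/8}.
\]
Now \eqref{eq:E2} gives $X^{2}\leq CX^{13/8}$. Thus $X\leq C$, and the lemma follows from \eqref{eq:E1} and \eqref{eq:E2}.
\end{proof}

\subsection{Estimates for the gradient and the densities}

\begin{lem}\label{lem:holder}
There is a constant $\beta\in(0,1)$ such that $Z=(v,w)$ satisfies $\|Z\|_{C^{0,\beta}(\QT)}\leq C$.
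\end{lem}

\begin{proof}
Let $L=2+\max_{\QT}|Z|$ and $r_{0}=e^{-3L}\min(1,T)$. We use the coordinates $(x,t')=(x,Lt)$, with gradient $D'$. By \eqref{eq:vw} and \eqref{eq:K},
\begin{equation}
\sum\omega(|D'v|^{2}+|D'w|^{2})\leq C\mathcal{D}.\label{eq:scaled}
\end{equation}
Fix $z_{0}\in\QT$. For $r\leq r_{0}$, let $B_{r}$ be the intersection of $Q_{T}$ with the disc of center $z_{0}$ and radius $r$ in these coordinates. Its boundary consists of a circle or circular arc $\Gamma_{r}$ and at most one segment of $\partial Q_{T}$. Set
\[
I(r)=\iint_{B_{r}}\mathcal{D}\,dx\,dt,\qquad\text{so that}\qquad LI'(r)=\int_{\Gamma_{r}}\mathcal{D},
\]
where arc length is measured in $(x,t')$. We claim that
\begin{equation}
I(r)\leq C\Big(LrI'(r)+\frac{r}{r_{0}}\Big).\label{eq:growth}
\end{equation}

If $LrI'(r)\geq1$, this follows from Lemma \ref{lem:H1}. Otherwise, \eqref{eq:scaled} and $\omega\geq\theta$ show that the oscillation of each $w_{i}$ on $\Gamma_{r}$ is at most $C$. Hence each $\omega_{i}$ is comparable to a constant on $\Gamma_{r}$. Let $\bar{v}_{i}$ be a value of $v_{i}$ on $\Gamma_{r}$. By Stokes' theorem,
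\[
\Big|\iint_{B_{r}}J\,dx\,dt\Big|=\Big|\sum\int_{\partial B_{r}}(v-\bar{v})\,\omega\,dw\Big|.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:scaled}, the arc contributes at most
\[
\sum\max_{\Gamma_{r}}\omega\int_{\Gamma_{r}}|D'v|\int_{\Gamma_{r}}|D'w|\leq Cr\int_{\Gamma_{r}}\mathcal{D}=CLrI'(r).
\]
On the segment, the boundary conditions give $|w_{x}|\leq CL$, so its contribution is at most $CL^{2}e^{L}r\leq Cr/r_{0}$. Also, $\iint_{B_{r}}\sum\omega\leq Cr/r_{0}$. Now \eqref{eq:growth} follows from \eqref{eq:J}.

The function $\tilde{I}=I+r/r_{0}$ thus satisfies $\tilde{I}\leq CLr\tilde{I}'$ and $\tilde{I}(r_{0})\leq C$. Integrating,
\begin{equation}
\iint_{B_{r}}|D'Z|^{2}\,dx\,dt'\leq CL\,I(r)\leq CL\Big(\frac{r}{r_{0}}\Big)^{2\beta},\qquad\beta=\frac{1}{CL}.\label{eq:morrey}
\end{equation}
Let $Z_{r}$ be the average of $Z$ over $B_{r}$. These sets are convex and contain a half disc. Summing Poincar\'e's inequality over the radii $2^{-k}r$, we find
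\[
|Z(z_{0})-Z_{r}|\leq CL^{3/2}(r/r_{0})^{\beta}.
\]
Choose $r$ with $(r/r_{0})^{\beta}=L^{-3/2}$. Then $|Z(z_{0})-Z_{r}|\leq C$, and the area of $B_{r}$ in the original coordinates satisfies $|B_{r}|\geq r^{2}/L\geq e^{-CL\log L}$.

By Lemma \ref{lem:H1} and Trudinger's inequality \cite{GT}, $\iint_{Q_{T}}e^{c|Z|^{2}}\leq C$. Jensen's inequality then gives $|Z_{r}|^{2}\leq C\log(C/|B_{r}|)\leq CL\log L$. Since $z_{0}$ was arbitrary,
\[
L\leq C\sqrt{L\log L}.
\]
Therefore $L\leq C$. The H\"older estimate now follows from \eqref{eq:morrey} and the Dirichlet growth theorem \cite{Mo}.
\end{proof}

\subsection{Classical solutions}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Uniqueness is Lemma \ref{lem:uniq}. For existence we use the method of continuity, as in \cite{M1,M2}. For $\lambda\in[0,1]$, replace $(h,g,m_{0})$ by $(\lambda h,\lambda g,\lambda m_{0}+(1-\lambda)\one)$. The assumptions hold uniformly in $\lambda$. Let $\mathcal{S}$ be the set of $\lambda$ for which \eqref{eq:Q} has a smooth solution. It contains $0$, with $u=0$ and $m=\one$.

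At a solution, the linearization of \eqref{eq:Q} is a conormal problem with quadratic form
\[
\iint_{Q_{T}}D_{(p,s)}\mathcal{A}\,D\phi\cdot D\phi+\sum_{i}\int_{\T}m_{i}\phi_{i}^{2}\Big|_{t=T}.
\]
By Proposition \ref{prop:ell}, this form is coercive on $H^{1}(Q_{T};\R^{N})$. The Lax--Milgram theorem and Schauder theory for elliptic systems \cite{ADN,Mo} show that the linearization is an isomorphism from $C^{2,1/2}(\QT)$ onto $C^{0,1/2}(\QT)\times C^{1,1/2}(\partial Q_{T})$. Solutions in $C^{2,1/2}(\QT)$ are smooth, so $\mathcal{S}$ is open.

By Lemma \ref{lem:holder}, the Hamilton--Jacobi equations, and the terminal conditions, the solutions are bounded in $C^{1,\beta}(\QT)$, and $m$ stays in a compact subset of $(0,\infty)^{N}$, uniformly in $\lambda\in\mathcal{S}$. Differentiating \eqref{eq:Q} in $x$, we see that $\partial_{x}u$ solves a uniformly elliptic linear conormal problem in divergence form, with coefficients and data bounded in $C^{0,\beta}$. The Schauder estimates bound $\partial_{x}u$ in $C^{1,\beta}(\QT)$. The system then bounds $\partial_{t}^{2}u$ in $C^{0,\beta}(\QT)$, since its coefficient is the invertible matrix $(D_{m}f)^{-1}$. Iterating the Schauder estimates bounds all higher derivatives. Thus $\mathcal{S}$ is closed, and $1\in\mathcal{S}$.
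\end{proof}

\begin{thebibliography}{99}
\bibitem{ABC} Y. Achdou, M. Bardi, M. Cirant, \emph{Mean field games models of segregation}, Math. Models Methods Appl. Sci. 27 (2017).
\bibitem{ADN} S. Agmon, A. Douglis, L. Nirenberg, \emph{Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II}, Comm. Pure Appl. Math. 17 (1964).
\bibitem{BHL} A. Bensoussan, T. Huang, M. Lauri\`ere, \emph{Mean field control and mean field game models with several populations}, Minimax Theory Appl. 3 (2018).
\bibitem{BF} M. Bildhauer, M. Fuchs, \emph{Twodimensional anisotropic variational problems}, Calc. Var. Partial Differential Equations 16 (2003).
\bibitem{CG} P. Cardaliaguet, P. J. Graber, \emph{Mean field games systems of first order}, ESAIM Control Optim. Calc. Var. 21 (2015).
\bibitem{CMP} P. Cardaliaguet, S. Mu\~noz, A. Porretta, \emph{Free boundary regularity and support propagation in mean field games and optimal transport}, J. Math. Pures Appl. 190 (2024).
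\bibitem{C} M. Cirant, \emph{Multi-population mean field games systems with Neumann boundary conditions}, J. Math. Pures Appl. 103 (2015).
\bibitem{DG} E. De Giorgi, \emph{Un esempio di estremali discontinue per un problema variazionale di tipo ellittico}, Boll. Un. Mat. Ital. (4) 1 (1968).
\bibitem{GKM} M. Ghattassi, F. Kong, N. Masmoudi, \emph{Local turnpike stability for two-population second-order mean-field game systems}, arXiv:2610.17103.
\bibitem{GT} D. Gilbarg, N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.
\bibitem{GU} D. Gomes, M. Ucer, \emph{Existence and structure for first-order time-dependent mean-field games with local couplings}, arXiv:2606.28378.
\bibitem{GM} P. J. Graber, A. R. M\'esz\'aros, \emph{Sobolev regularity for first order mean field games}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 35 (2018).
\bibitem{GuT} A. Guerra, R. Tione, \emph{A singular minimizer of a smooth strongly polyconvex functional in two dimensions}, arXiv:2609.32404.
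\bibitem{HMC} M. Huang, R. P. Malham\'e, P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. 6 (2006).
\bibitem{LL} J.-M. Lasry, P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. 2 (2007).
\bibitem{LavS} H. Lavenant, F. Santambrogio, \emph{Optimal density evolution with congestion: $L^{\infty}$ bounds via flow interchange techniques and applications to variational mean field games}, Comm. Partial Differential Equations 43 (2018).
\bibitem{Lions} P.-L. Lions, \emph{Lectures on mean field games at the Coll\`ege de France}.
\bibitem{LS} P.-L. Lions, P. E. Souganidis, \emph{Extended mean-field games}, Atti Accad. Naz. Lincei Rend. Lincei Mat. Appl. 31 (2020).
\bibitem{MM} N. Mimikos-Stamatopoulos, S. Mu\~noz, \emph{Regularity and long time behavior of one-dimensional first-order mean field games and the planning problem}, SIAM J. Math. Anal. 56 (2024).
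\bibitem{MS} C. Mooney, O. Savin, \emph{Some singular minimizers in low dimensions in the calculus of variations}, Arch. Ration. Mech. Anal. 221 (2016).
\bibitem{Mo} C. B. Morrey, \emph{Multiple Integrals in the Calculus of Variations}, Springer, 1966.
\bibitem{M1} S. Mu\~noz, \emph{Classical and weak solutions to local first-order mean field games through elliptic regularity}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 39 (2022).
\bibitem{M2} S. Mu\~noz, \emph{Classical solutions to local first-order extended mean field games}, arXiv:2102.13093.
\bibitem{M3} S. Mu\~noz, \emph{Optimal regularity at the free boundary in one-dimensional first-order mean field games}, arXiv:2605.06871.
\bibitem{N} J. Ne\v{c}as, \emph{Example of an irregular solution to a nonlinear elliptic system with analytic coefficients and conditions for regularity}, in Theory of Nonlinear Operators, Akademie-Verlag, 1977.
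\bibitem{P} A. Porretta, \emph{Regularizing effects of the entropy functional in optimal transport and planning problems}, J. Funct. Anal. 284 (2023).
\bibitem{PS} A. Prosinski, F. Santambrogio, \emph{Global-in-time regularity via duality for congestion-penalized mean field games}, Stochastics 89 (2017).
\bibitem{SM} S. Sadeghi Arjmand, G. Mazanti, \emph{Multi-population minimal-time mean field games}, arXiv:2103.12668.
\bibitem{SY1} V. \v{S}ver\'ak, X. Yan, \emph{A singular minimizer of a smooth strongly convex functional in three dimensions}, Calc. Var. Partial Differential Equations 10 (2000).
\bibitem{SY2} V. \v{S}ver\'ak, X. Yan, \emph{Non-Lipschitz minimizers of smooth uniformly convex functionals}, Proc. Natl. Acad. Sci. USA 99 (2002).
\end{thebibliography}
\end{document}
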